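# Exact Transfer Regret between Reward Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward distances such as EPIC aim to predict, without training a policy, how much is lost by optimizing one reward in place of another in an unknown environment. Existing distances bound this loss. We study its exact worst-case value, the *transfer regret*. First, we determine when it is zero. This gives a converse to the potential shaping theorem for a given pair of rewards: apart from two explicit families, they must agree up to shaping and scale on every transition that optimal behavior can use. Second, we show that on a fixed state space, testing for zero transfer regret is coNP-complete. Unless P = NP, no efficient distance bounds it from both sides, by any factors. Third, we show that this obstruction disappears if the deployment environment may have state variables that the rewards ignore. The transfer regret is then given by an exact formula, under arbitrary polyhedral constraints on each transition distribution. For a fixed discount, its value and a worst-case environment are computable in polynomial time.

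## 1 Introduction

A learned reward function is usually optimized in environments other than the one in which it was tested. Good behavior during testing says little about those environments. Gleave et al. [1] therefore proposed comparing the learned reward $R_B$ directly with a reference reward $R_A$. Their EPIC distance removes potential shaping [2] and scale, and gives an upper bound on the regret of optimal policies under unseen dynamics.

An upper bound can certify a good reward, but it cannot show that a reward is bad. Gleave et al. observe that no distance gives a lower bound in every environment, since in some environments all policies perform equally well. The natural target is thus the regret in the *worst* environment. We ask when this transfer regret vanishes, whether an efficient distance can track it, and whether it can simply be computed.

**Table 1:** Guarantees for the regret of optimal policies. Running times are for tabular inputs and a fixed discount.

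| Quantity | Dynamics | Relation to regret | Computation |
|---|---|---|---|
| EPIC [1] | Unknown | Upper bound | Polynomial |
| STARC [3] | Known | Upper bound; the lower bound concerns arbitrary pairs of policies | Polynomial |
| $\mathrm{Reg}$ (section 4) | Unknown, same states | Exact | NP-hard to approximate |
| $\mathrm{Reg}_{\mathcal P}$ (section 5) | Unknown or partly known, extra state variables | Exact | Polynomial |

Theorem 4.3 classifies the pairs of rewards with zero transfer regret. It shows that the usual notion of reward equivalence separates some rewards that no environment can tell apart. Theorem 4.5 shows that this defect has no efficient repair on a fixed state space.

Real deployments, however, have state variables that a reward model does not read. Allowing them enlarges the class of environments and makes the worst case tractable. Theorems 5.2 and 5.3 give its exact value and construct an environment attaining it. They cover unknown dynamics, known dynamics, a known transition graph and small perturbations of a training environment.

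## 2 Related work

**Reward distances.** DARD [4] adapts EPIC to a transition model. STARC [3] gives upper and lower regret bounds for one fixed MDP, with constants that may depend on that MDP. Its lower bound exhibits two misordered policies, which need not be optimal. Our results concern optimal policies and unknown dynamics, and lose no constant.

**Reward equivalence.** Ng et al. [2] show that potential shaping is the only additive term preserving optimal policies for *every* base reward and all dynamics. Jenner et al. [5] extend this to transition graphs. Neither result says when two *given* rewards always behave alike. Skalse et al. [6] answer that question for fixed dynamics. The closest result to ours is that of Amin and Singh [7, Theorem 3]: state-only rewards that behave alike in all environments differ by a positive affine map. We treat general rewards $R(s,a,s')$, with the actions and discount fixed. Batra [8] studies the dual question of which dynamics behave alike for all rewards.

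**Robust and constrained planning.** Our uncertainty sets are those of robust MDPs [9, 10]. Regret is known to be hard to optimize there when one policy must serve all environments [11]. In our problem the policy is optimized anew in each environment.

Section 5 uses two ideas from economics: deterring deviations with the worst continuation [12], and multipliers that move only when a participation constraint binds [13, 14]. Zhang et al. [15] solve planning under such constraints, exactly for finite horizons and to high accuracy with discounting. We prove the planning lemma we need, but claim novelty only for the characterization of transfer regret built on it. Our hardness proof adapts the disjoint-paths gadget of Even et al. [16].

## 3 Background

Fix finite sets $S$ and $A$, with $n=|S|$ and $|A|\ge2$, and a discount $\gamma\in(0,1)$. Let $I=S\times A$, and write $s_i$ for the state of a *pair* $i\in I$. A reward is a function $R:I\times S\to\mathbb R$. Dynamics $T$ consist of a *row* $T_i\in\Delta(S)$ for each pair.

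We identify a deterministic policy with the set of $n$ pairs it selects. Optimal means optimal from every state. We write $\mathrm{Opt}_A(T)$ and $\mathrm{Opt}_B(T)$ for the sets of optimal pairs under $R_A$ and $R_B$.

**Definition 3.1** (Equivalence [1]). Let $\nabla\Phi(s,a,s')=\gamma\Phi(s')-\Phi(s)$. We write $R_A\equiv R_B$ if $R_A=\lambda R_B+\nabla\Phi$ for some $\lambda>0$ and $\Phi\in\mathbb R^S$.

**Definition 3.2** (Transfer Regret). The transfer regret is
$$\mathrm{Reg}(R_A,R_B)=\sup_{T,s,\pi}\ \big[V_A^*(s)-V_A^\pi(s)\big],$$
where values are computed under $T$ and $\pi$ ranges over the policies optimal for $R_B$.

Stochastic policies would not increase the supremum, since finding the worst optimal policy is itself an MDP. Note that $\mathrm{Reg}(R_A,R_B)=0$ exactly when $\mathrm{Opt}_B(T)\subseteq\mathrm{Opt}_A(T)$ for all $T$.

**Definition 3.3** (Extra State Variables). Let $\mathcal P_i\subseteq\Delta(S)$ be a nonempty polytope for each $i\in I$. A *$\mathcal P$-environment* consists of a finite state space $X$, a map $\phi:X\to S$, and dynamics on $X$ with actions $A$. After action $a$ in state $x$, the law of $\phi(x')$ must lie in $\mathcal P_{\phi(x),a}$. The agent observes $x$, while rewards are evaluated at $(\phi(x),a,\phi(x'))$. We define $\mathrm{Reg}_{\mathcal P}$ as in Definition 3.2, with the supremum over all $\mathcal P$-environments.

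In computational statements all data are rational, and polytopes are given by linear inequalities.

## 4 Comparing reward functions on a fixed state space

Throughout this section $n\ge3$. See sections A.1 and A.2 for proofs.

### 4.1 Rewards with zero transfer regret

Let $V_T$ be the optimal value function of $R_B$ under $T$.

**Definition 4.1.** A pair is *live* if it belongs to $\mathrm{Opt}_B(T)$ for some $T$ whose rows all have full support. Let $L$ be the set of live pairs. A transition $(i,s')$ is *used* if $i\in\mathrm{Opt}_B(T)$ and $T_i(s')>0$ for some $T$. Its *floor* is
$$\theta(i,s')=\min_T\,[V_T(s_i)-\gamma V_T(s')].$$

Inequivalent rewards can behave identically for two reasons. First, an action may be so costly that no dynamics make it worthwhile, and then its exact cost is invisible. Second, suppose $R_B$ pays $1$ for a single pair and $0$ elsewhere, while $R_A$ pays a positive, nonconstant amount $g(s')$ for that pair. These rewards are inequivalent, yet their expected rewards are proportional under every $T$.

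**Definition 4.2.** The reward $R_B$ is *choiceless* if $|L|=n$. It is *single-goal* if $|L|>n$ and there are $i_0\in L$ and $\Phi_B$ such that:

- $i_0$ is the only live pair at its state;
- $R_B-\nabla\Phi_B$ vanishes on all other live pairs;
- on $i_0$, it equals a nonzero vector $g_B$ that does not take both signs.

In this case $R_A$ *matches* $R_B$ if some $R_A-\nabla\Phi_A$ vanishes on the other live pairs and its values $g_A$ on $i_0$ satisfy $\operatorname{sgn}g_A(s')\in\{0,\operatorname{sgn}g_B(s')\}$ for all $s'$. A reward that is neither choiceless nor single-goal is *regular*.

**Theorem 4.3.**

1. *Let $R_B$ be regular. Then $\mathrm{Reg}(R_A,R_B)=0$ if and only if there are $\lambda\ge0$ and $\Phi$ with*
$$\begin{aligned}R_A&=\lambda R_B+\nabla\Phi&&\text{on used transitions},\\ R_A&\le\lambda\theta+\nabla\Phi&&\text{on all other transitions}.\end{aligned}\tag{1}$$
*The rewards have the same optimal policies under all dynamics if and only if (1) holds with $\lambda>0$ and strict inequalities.*
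2. *Let $R_B$ be choiceless. Then $\mathrm{Reg}(R_A,R_B)=0$ if and only if there is no regret under deterministic dynamics.*
3. *Let $R_B$ be single-goal. Then $\mathrm{Reg}(R_A,R_B)=0$ if and only if $R_A$ matches $R_B$ and there is no regret under deterministic dynamics.*

The main difficulty is that we cannot remove actions to force a chosen comparison. We see only the ties that optimal behavior happens to allow, and must show that they determine one scale and one potential.

**Corollary 4.4.** *If every pair is live, then $R_A$ and $R_B$ have the same optimal policies under all dynamics if and only if $R_A\equiv R_B$. This applies whenever $R_B$ does not depend on the action.*

*Proof.* Every state has two live pairs, so $R_B$ is regular, and every transition is used. If $R_B$ ignores the action, giving all actions the same row makes all pairs optimal. ∎

### 4.2 Hardness of comparison

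**Theorem 4.5.** *Fix any rational $\gamma\in(0,1)$. Deciding whether $\mathrm{Reg}(R_A,R_B)=0$ is coNP-complete. So is deciding whether two rewards have the same optimal policies under all dynamics. Even with two actions, it is NP-hard to distinguish the following cases:*

- *the rewards have the same optimal policies under all dynamics;*
- *under some deterministic dynamics and initial state, every policy optimal for $R_B$ has regret at least $\|R_A\|_\infty/3$.*

Consequently, unless P = NP, no function $d$ with a polynomial-time zero test satisfies $\alpha d\le\mathrm{Reg}\le\beta d$. This holds even if the positive factors $\alpha,\beta$ depend on the instance. It also holds if regret is symmetrized over the two rewards.

## 5 Comparing reward functions with extra state variables

We now compute $\mathrm{Reg}_{\mathcal P}$. See section A.3 for proofs. Like EPIC, we begin by choosing a canonical shaping, but we use the robust value function as the potential.

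**Definition 5.1** (Robustly Shaped Reward). Let $\ell$ solve
$$\ell(s)=\max_a\min_{p\in\mathcal P_{s,a}}\mathbb E_{s'\sim p}[R_B(s,a,s')+\gamma\ell(s')],$$
and set $C=R_B+\nabla\ell$. Let $u$ solve
$$u_i=\max_{p\in\mathcal P_i}\mathbb E_{s'\sim p}\big[C(i,s')+\gamma\max_{a'}u_{s',a'}\big],$$
and set $J=\{i:u_i\ge0\}$.

By construction,
$$\max_a\min_{p\in\mathcal P_{s,a}}\mathbb E_{s'\sim p}\,C(s,a,s')=0\qquad\text{for every }s.\tag{2}$$
An agent optimizing $C$ can therefore always secure value zero. It only selects pairs in $J$, and every state has such a pair.

For $\lambda\ge0$, consider the equations
$$\overline Q_i(\lambda)=\min_{0\le\mu\le\lambda}\ \max_{p\in\mathcal P_i}\ \mathbb E_{s'\sim p}\Big[(R_A-\mu C)(i,s')+\gamma\max_{a'}\overline Q_{s',a'}(\mu)\Big]\quad(i\in I),\tag{3}$$
$$\underline Q_i(\lambda)=\sup_{\mu\ge\lambda}\ \min_{p\in\mathcal P_i}\ \mathbb E_{s'\sim p}\Big[(R_A-\mu C)(i,s')+\gamma\min_{a':(s',a')\in J}\underline Q_{s',a'}(\mu)\Big]\quad(i\in J).\tag{4}$$
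Below, piecewise linear means continuous with finitely many pieces.

**Theorem 5.2.** *Equations (3) and (4) have unique piecewise linear solutions, and*
$$\mathrm{Reg}_{\mathcal P}(R_A,R_B)=\max\Big\{0,\ \max_{(s,b)\in J,\ a\ne b}\ \inf_{\lambda\ge0}\big[\overline Q_{s,a}(\lambda)-\underline Q_{s,b}(\lambda)\big]\Big\}.\tag{5}$$
*This value is attained in an environment with $O(|S||A|^2)$ copies of each state.*

Informally, $s$ is the state where the two optimal policies separate, and $\lambda$ is an exchange rate between the rewards. EPIC and STARC fix one rate by normalization. The exact answer lets the rate fall along the trajectory of the reference policy and rise along that of the learned policy.

**Theorem 5.3.** *Given $\ell$, the value (5) and an environment attaining it can be computed exactly in polynomial time. The total time, including finding $\ell$, is polynomial in the input length and $1/(1-\gamma)$. Conversely, comparing $\ell(s)$ with a threshold reduces to testing whether $\mathrm{Reg}_{\mathcal P}$ is zero.*

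Up to polynomial overhead, evaluating a reward in all environments thus costs one robust planning problem.

For example, suppose the dynamics are unrestricted and the rewards are functions $r_A,r_B$ of the next state. Then $C\ge0$, the choice $\mu=\lambda$ solves both equations, and
$$\mathrm{Reg}_{\mathcal P}=\frac1{1-\gamma}\min_{\lambda\ge0}\big[\max(r_A-\lambda r_B)-\min(r_A-\lambda r_B)\big].$$

Theorem 5.2 also applies within the model of section 4. Suppose two rewards on $X$ depend only on a feature $\phi(x)$, and each feature value is shared by as many states as the theorem requires. Then their transfer regret on $X$ is (5) with $\mathcal P_i=\Delta(S)$.

## 6 Conclusion

We have classified the pairs of rewards with zero transfer regret and shown that recognizing them is coNP-complete. Once environments may contain additional state variables, the transfer regret has an exact formula and can be computed efficiently, together with an environment that exhibits it.

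Our results are tabular. They concern exactly optimal policies and the worst initial state, and transfer regret is directed, so it is not a pseudometric. Sample-based distances remain useful in large spaces. Formula (5) gives an exact reference against which to evaluate them in small ones.

## A Supplementary material

### A.1 Classification

#### A.1.1 Residuals and anchors

The *residuals* of a pair $i$ at $V\in\mathbb R^S$ are the numbers $R_B(i,s')+\gamma V(s')-V(s_i)$. Their mean under a row is its *advantage*. The Bellman equation says that $V=V_T$ exactly when all advantages are nonpositive and each state has a pair with advantage zero. We write $e_s$ for the point mass at $s$.

**Lemma A.1.** *For every $T$, some policy optimal for $R_B$ lies in $L$. Hence $V_T$ depends only on the rows in $L$. If $i\notin L$, then $R_B(i,s')\le\theta(i,s')$, with equality exactly when $(i,s')$ is used.*

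*Proof.* Approximate $T$ by full-support dynamics. Some policy is optimal along a subsequence, and so is optimal in the limit.

For $i\notin L$, take dynamics attaining $\theta(i,s')$ and reset $T_i=e_{s'}$, which leaves $V_T$ unchanged. Call the result a *floor test*. The Bellman equation gives the inequality, and equality makes $(i,s')$ used.

The inequality shows that all residuals of $i$ at any $V_T$ are nonpositive. If $(i,s')$ is used under $T$, its residual at $V_T$ must therefore vanish. This gives $R_B(i,s')\ge\theta(i,s')$. ∎

For each $s$, the linear map $w\mapsto(w(s)-\gamma w(s'))_{s'\in S}$ is injective, hence invertible. Each pair therefore has a unique *anchor* $w_i\in\mathbb R^S$ with
$$R_B(i,s')=w_i(s_i)-\gamma w_i(s').$$
Define $w_i'$ in the same way from $R_A$. The advantage of row $p$ at $V$ is
$$\langle e_{s_i}-\gamma p,\ w_i-V\rangle.\tag{6}$$
A *homothety* is a map $h(w)=\lambda w-\Phi$ with $\lambda\in\mathbb R$. It *fits* $K\subseteq I$ if $w_i'=h(w_i)$ for all $i\in K$. This is equivalent to $R_A=\lambda R_B+\nabla\Phi$ on $K\times S$.

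Call a pair *flat* at $V$ if $w_i=V$, and *mixed* if its residuals take both signs. Let $O(V)$ be the set of flat or mixed pairs. These are the pairs that have a full-support row of advantage zero.

Call $V$ *attainable* if $V=V_T$ for some full-support $T$. In that case we may replace any rows in $O(V)$ by full-support rows of advantage zero. This preserves $V$ and makes those pairs optimal. Thus $L$ is the union of $O(V)$ over attainable $V$.

Let $W$ be the set of $V$ at which every pair has a negative residual and every state has a mixed pair. This set is open, its points are attainable, and no pair is flat at any of them.

#### A.1.2 Connecting the live policies

A policy is *live* if it lies in $O(V)$ for an attainable $V$. Every live pair belongs to a live policy.

A policy is *constant* if its anchors coincide. Its value then equals that anchor under all dynamics. All constant live policies have the same anchor $w^0$, since each is sometimes optimal. Such a policy lies in $O(V)$ only for $V=w^0$.

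A *link* is the union $K$ of two nonconstant policies that differ at exactly one state, such that $K\subseteq O(V)$ for some $V\in W$.

**Lemma A.2.** *Any two live policies are joined by a sequence in which consecutive policies lie in a common $O(V)$ with $V$ attainable. Any two nonconstant live policies are joined by a sequence of links.*

*Proof.* For each live policy, consider the full-support dynamics under which it is optimal. These finitely many nonempty, relatively closed sets cover a connected space. Their intersection graph is therefore connected, which proves the first claim.

For the second claim, delete each constant policy from the sequence. This is allowed because both its neighbors lie in $O(w^0)$. Now consider consecutive policies $\pi,\pi'\subseteq O(V)$. As $\pi'$ is nonconstant, it has a pair that is mixed at $V$. Change $\pi$ into $\pi'$ one state at a time, inserting that pair first. Every intermediate policy contains a mixed pair, so is nonconstant.

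We may therefore assume that $\pi$ and $\pi'$ differ at one state. Let $K=\pi\cup\pi'$. At some state $x$, all pairs of $K$ are mixed, since otherwise one of the two policies would be constant. Put
$$V'=V+\varepsilon(e_x+\eta\mathbf 1),\qquad 0<\eta<\gamma/(1-\gamma).$$
A pair at $s$ that was flat now has residuals
$$\varepsilon\big(\gamma\mathbf 1[s'=x]-\mathbf 1[s=x]-(1-\gamma)\eta\big).$$
It has a negative residual, and it is mixed if $s\ne x$. Every other pair already had a negative residual, because $V$ is attainable. For small $\varepsilon>0$ all strict signs persist, so $V'\in W$ and $K\subseteq O(V')$. ∎

#### A.1.3 Rigidity on the live pairs

In this subsection, assume $\mathrm{Reg}(R_A,R_B)=0$.

**Lemma A.3.** *Let $V$ be attainable and $K\subseteq O(V)$, with $|K|>n$. Call $i\in K$ redundant if the vectors $w_j-V$, for $j\in K\setminus\{i\}$, include either zero or two independent vectors. Then there is a vector $V'$ such that $w_i'-V'\in\mathbb R(w_i-V)$ for every redundant $i$.*

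*Proof.* Let $H_j=(w_j-V)^\perp$. Let $Y_j$ be the set of vectors $e_{s_j}-\gamma p\in H_j$ with $p$ of full support. This set is nonempty and convex. It spans $H_j$, because the positive multiples of all the vectors $e_{s_j}-\gamma p$ with $p$ of full support form an open cone.

Fix a redundant $i$. Number $n$ of the other pairs so that either $H_n=\mathbb R^S$ or $H_1\not\subseteq H_n$. Since each $H_j$ has dimension at least $n-1$, we can choose independent $y_j\in Y_j$ for $j<n$ one at a time. In the second case, start with $y_1\notin H_n$. The span of these vectors does not contain $H_n$, so some $y_n\in Y_n$ completes a basis.

The corresponding determinant is thus a polynomial that is not identically zero on the convex set $\prod_jY_j$. The same holds for the product of these determinants over all redundant $i$. Fix rows at which this product is nonzero, and complete them to dynamics with value $V$.

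All pairs of $K$ are optimal for $R_B$, and hence for $R_A$. By (6), the optimal value $V'$ of $R_A$ satisfies
$$\langle y_j,w_j'-V'\rangle=0\qquad(j\in K).$$
Now vary one redundant $y_i$ within $Y_i$. All of $K$ remains optimal, and the other equations keep $V'$ fixed. Hence $w_i'-V'$ is orthogonal to $Y_i$, and so to $H_i$. ∎

**Lemma A.4.** *For every link $K$, one of the following holds:*

(a) *a homothety fits $K$;*

(b) *some pair $i_0$ belongs to both policies, and both $w$ and $w'$ are constant on $K\setminus\{i_0\}$.*

*Consequently, a homothety that fits one nonconstant live policy fits all of them.*

*Proof.* The points $V\in W$ with $K\subseteq O(V)$ form a nonempty open set. Since $n\ge3$, we can choose one outside all the affine subspaces
$$w_i+\operatorname{span}(w_i-w_j,\ w_i'-w_j'),\qquad i,j\in K.$$
Then $w_i-V$ and $w_j-V$ are independent whenever $w_i\ne w_j$. For redundant $i$, write $w_i'-V'=\lambda_i(w_i-V)$. For two redundant pairs,
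$$(\lambda_i-\lambda_j)(w_i-V)=(w_i'-w_j')-\lambda_j(w_i-w_j).$$
The choice of $V$ forces $\lambda_i=\lambda_j$, so one homothety fits all redundant pairs.

If all pairs are redundant, (a) holds. If $i_0$ is not redundant, all other anchors coincide. Both policies are nonconstant, so both contain $i_0$, and $w_{i_0}$ differs from the common anchor. Every other pair is then redundant, which gives (b).

Suppose $h$ fits one policy of the link. In case (a), it agrees with the fitting homothety at two distinct points, so the two coincide. In case (b), the exchanged pairs have the same $w$ and the same $w'$. In either case $h$ fits the other policy. Now apply Lemma A.2. ∎

**Proposition A.5.** *Suppose $|L|>n$. Then either a homothety with $\lambda\ge0$ fits $L$, or $R_B$ is single-goal and $R_A$ matches it. If $R_B$ is regular and the optimal policies always coincide, we may take $\lambda>0$.*

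*Proof.* **Case 1: some live policy is constant.** There are at least two live policies, so $|O(w^0)|>n$ by Lemma A.2. Apply Lemma A.3 to $K=O(w^0)$. At least $n$ pairs are flat, so every pair is redundant. Thus $w_i'-V'=\lambda_i(w_i-w^0)$ on $K$.

If $K$ has no mixed pair, Lemma A.2 shows that all live policies are constant. A homothety with $\lambda=1$ then fits $L$, and we are done.

Otherwise, choose a mixed $i\in K$. The map $h(w)=V'+\lambda_i(w-w^0)$ fits every constant live policy. It also fits the nonconstant policy obtained by inserting $i$ into one of them. By Lemma A.4, it fits $L$. Note that $i$ is suboptimal under some dynamics, since we may give it negative advantage at $w^0$.

**Case 2: no live policy is constant.** Then a link exists. One of its exchanged pairs can be given negative advantage, so again some live pair is sometimes suboptimal. If any link has type (a), a homothety fits $L$.

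Suppose all links have type (b). A nonconstant policy has at most one pair whose removal leaves equal anchors, because $n\ge3$. So $i_0$ and the two common anchors are preserved along sequences of links. Every live policy therefore contains $i_0$, which is the only live pair at its state $t$. After shaping, both rewards vanish on the other live pairs. On $i_0$ they equal vectors $g_A$ and $g_B\ne0$.

Some state $s\ne t$ has two live pairs $j,k$. Give $i_0$ an arbitrary row $p$, send $j$ to $t$, and make all other live pairs self-loops. Both rewards have an optimal policy in $L$. For either reward, the optimal value thus vanishes outside $\{s,t\}$ and satisfies
$$V(s)=\max\{0,\gamma V(t)\},\qquad V(t)=\langle p,g\rangle+\gamma p(t)V(t)+\gamma p(s)V(s).$$
So $V(t)$ has the sign of $\langle p,g\rangle$. The pair $j$ is optimal exactly when this number is nonnegative, and $k$ exactly when it is nonpositive. It follows that
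$$\operatorname{sgn}\langle p,g_A\rangle\in\{0,\operatorname{sgn}\langle p,g_B\rangle\}\qquad\text{for all }p\in\Delta(S).$$
If $g_B$ takes both signs, the distributions orthogonal to it span $g_B^\perp$. Then $g_A$ is a multiple of $g_B$, and a homothety fits $L$. Otherwise $R_B$ is single-goal, and taking $p=e_{s'}$ shows that $R_A$ matches it.

**The sign of $\lambda$.** Suppose a homothety fits $L$. At any $T$ with $\mathrm{Opt}_B(T)\subseteq\mathrm{Opt}_A(T)$, Lemma A.1 gives
$$V_A^*=\lambda V_T-\Phi.\tag{7}$$
Advantages of live pairs are therefore multiplied by $\lambda$. A live pair that is suboptimal for $R_B$ forces $\lambda\ge0$. If it is also suboptimal for $R_A$, it forces $\lambda>0$. ∎

#### A.1.4 Proof of Theorem 4.3

**Part 1.** Suppose the regret is zero. Proposition A.5 gives (1) on live pairs, whose transitions are all used. For $i\notin L$, apply (7) to a floor test. This gives
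$$R_A(i,s')\le\lambda\theta(i,s')+\nabla\Phi(i,s'),$$
with equality exactly when $i$ is optimal for $R_A$ in that test. By Lemma A.1, $i$ is optimal for $R_B$ there exactly when $(i,s')$ is used, and then $\theta(i,s')=R_B(i,s')$. This proves necessity in both statements.

Conversely, assume (1), and consider the residuals of $R_A$ at $\lambda V_T-\Phi$. On used transitions they are $\lambda$ times those of $R_B$ at $V_T$. On other transitions they are nonpositive. By Lemma A.1, all advantages for $R_A$ are thus nonpositive.

A pair optimal for $R_B$ is supported on used transitions, so its advantage for $R_A$ is zero. Hence $\lambda V_T-\Phi$ solves the Bellman equation, and the pair is optimal for $R_A$. In the strict case, a pair optimal for $R_A$ must also be supported on used transitions. Dividing its advantage by $\lambda$ gives the reverse inclusion.

**Parts 2 and 3.** Necessity follows from Proposition A.5, since for a single-goal reward a homothety with $\lambda\ge0$ also implies matching.

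For sufficiency, fix $T$ and a policy $\pi\subseteq L$ optimal for $R_B$. Let $\alpha_A(i)$ and $\alpha_B(i)$ be the advantages relative to the values of $\pi$. It suffices to prove, for all $i$, that
$$\alpha_A(i)\le0,\qquad\text{and}\qquad\alpha_B(i)=0\ \Rightarrow\ \alpha_A(i)=0.\tag{8}$$
For $i\in L$, this is trivial in the choiceless case. In the single-goal case, matching gives $\langle T_{i_0},g_A\rangle=\kappa\langle T_{i_0},g_B\rangle$ for some $\kappa\ge0$. Hence $\alpha_A=\kappa\alpha_B$ on $L$.

Let $i\notin L$. For either reward, $\det(\mathrm{Id}-\gamma T_\pi)\,\alpha(i)$ is the determinant with rows
$$\big(e_{s_j}-\gamma T_j,\ \langle T_j,R(j,\cdot)\rangle\big),\qquad j\in\pi\cup\{i\},$$
by the Schur complement formula. It is affine in each $T_j$, and $\det(\mathrm{Id}-\gamma T_\pi)>0$.

Draw deterministic dynamics by sampling a successor independently from each of these rows. Let every other pair copy the successor of the pair of $\pi$ at its state. Live pairs at the same state have equal rewards under $R_B$, so Lemma A.1 shows that $\pi$ remains optimal for $R_B$. By hypothesis, every draw satisfies (8), along with $\alpha_B(i)\le0$. Taking expectations of the two determinants gives (8) at $T$. ∎

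### A.2 Proof of Theorem 4.5

#### A.2.1 Hardness

Take a 3-CNF formula with $k$ variables and $m$ clauses. Create states $x_0,\dots,x_k$, states $c_0,\dots,c_m$, and one state for each occurrence of a literal. Define two disjoint sets of edges.

- *Positive edges.* For each of the two literals of variable $j$, add a path from $x_{j-1}$ through all its occurrences to $x_j$. Add a loop at $x_k$.
- *Negative edges.* For each occurrence $o$ in clause $j$, add $c_{j-1}\to o\to c_j$. Add a loop at $c_m$.

Let $r(s,s')$ be $1$ on positive edges, $-1$ on negative edges and $0$ elsewhere. Put $H=1/(1-\gamma)$, $\varepsilon=\gamma^{n+1}/2$ and $A=\{a,b\}$. Both rewards equal $r$ on every pair other than $i_*=(c_0,b)$. On $i_*$ both equal $-3H$, with the single exception
$$R_B(i_*,x_0)=-(1+\gamma)H+\varepsilon.$$
All rewards are at most $1$, and always playing $a$ earns at least $-H$. Thus all optimal values lie in $[-H,H]$, and a transition with reward $-3H$ always has negative residual. In particular, $i_*$ is never optimal for $R_A$.

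**Satisfiable formulas.** Choose the positive path through the false literals, and a negative path through true occurrences. These paths are disjoint. Let both actions follow them, except that $i_*$ leads to $x_0$. Make all other states absorbing.

At $c_0$, action $a$ is worth $-H$ under both rewards. Action $b$ is worth $-H+\varepsilon$ under $R_B$ and $-3H+\gamma H$ under $R_A$. The regret is therefore $(2-\gamma)H>\|R_A\|_\infty/3$.

**Unsatisfiable formulas.** Suppose $i_*$ is optimal for $R_B$ under some $T$, and put $V=V_T$. Its residual at $x_0$ must be nonnegative, so
$$\gamma\big(H-V(x_0)\big)+\big(H+V(c_0)\big)\le\varepsilon.$$
Both nonnegative quantities $H-V(x_0)$ and $H+V(c_0)$ are at most $\gamma^n/2$.

Let $\delta\le1/2$. If $H-V(s)\le\delta$, take a transition $(s,a',s')$ with nonnegative residual. Then
$$\big(1-R_B(s,a',s')\big)+\gamma\big(H-V(s')\big)\le\delta.$$
So $(s,s')$ is a positive edge and $H-V(s')\le\delta/\gamma$. If instead $H+V(s)\le\delta$, take a transition of action $a$ with nonpositive residual. Then
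$$\big(1+r(s,s')\big)+\gamma\big(H+V(s')\big)\le\delta.$$
So $(s,s')$ is a negative edge and $H+V(s')\le\delta/\gamma$.

Iterating $n$ times gives a positive path from $x_0$ to $x_k$ on which $V>0$, and a negative path from $c_0$ to $c_m$ on which $V<0$. The paths are disjoint. Declaring false the literals chosen by the positive path therefore satisfies every clause, a contradiction.

So $i_*$ is never optimal for either reward. The rewards agree on all other pairs, so their optimal policies always coincide.

#### A.2.2 Membership in coNP

Partition $\mathbb R^S$ into cells according to the signs of all residuals. The cell of $V$ determines $O(V)$, whether $V$ is attainable, and whether $V=V_T$ for some $T$.

Each cell is defined by linear equations and strict inequalities, so it contains a point of polynomial bit length. Given that point, suitable rows are also found by solving linear systems. Every live pair therefore has a witness $T$ of polynomial size. The set of all $V_T$ is compact, so it is a union of closures of cells. Each floor is attained at a vertex of one of these, which gives a floor test of polynomial size.

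Call $L_0\subseteq I$ *consistent* if one of the following holds:

- $|L_0|\le n$;
- a homothety with $\lambda\ge0$ fits $L_0$;
- the single-goal and matching conditions hold with $L_0$ in place of $L$.

Consistency can be checked in polynomial time and passes to subsets. By Proposition A.5, zero regret makes $L$ consistent. Positive regret therefore has two kinds of valid certificate. The first is an inconsistent set with a liveness witness for each of its pairs. The second is a rational $T$ with $\mathrm{Opt}_B(T)\not\subseteq\mathrm{Opt}_A(T)$.

Suppose the regret is positive. If $L$ is inconsistent, we have a certificate of the first kind, so assume it is consistent. If $R_B$ is choiceless or single-goal, Theorem 4.3 supplies deterministic dynamics as a certificate. If $R_B$ is regular, a homothety with $\lambda\ge0$ fits $L$, but (1) fails at some transition outside $L\times S$. The proof of part 1 shows that any floor test for that transition is a certificate.

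Finally, equality of optimal policies is zero regret in both directions, so it also lies in coNP. ∎

### A.3 Exact regret with extra state variables

#### A.3.1 A planning lemma

Let $N$ be a finite set of nodes. Each node $i$ has a nonempty polytope $\mathcal M_i$ of *moves* $(r,c,q)\in\mathbb R^2\times\Delta(N)$. A move pays $r$ and $c$, and draws the next node from $q$. Assume that from every node, the largest expected discounted sum of $c$ is nonnegative.

A *plan* is a finite Markov chain in which each state $y$ has a node $i(y)$ and payoffs $r_y,c_y$. These payoffs and the law of the next node must form a move in $\mathcal M_{i(y)}$. Let $z_y$ and $v_y$ be the expected discounted sums of $r$ and $c$ from $y$. The plan is *admissible* if $v_y\ge0$ for all $y$. This is the participation constraint of [15].

Consider the equation
$$\Psi_i(\kappa)=\inf_{\kappa'\ge\kappa}B_i\Psi(\kappa'),\qquad B_i\Psi(\kappa)=\max_{(r,c,q)\in\mathcal M_i}\big[r+\kappa c+\gamma\langle q,\Psi(\kappa)\rangle\big].\tag{9}$$

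**Lemma A.6.**

1. *Equation (9) has a convex, nondecreasing, piecewise linear solution on $\mathbb R$. It is the only piecewise linear solution on any half-line $[\kappa_0,\infty)$.*
2. *Every admissible plan satisfies $z_y+\kappa v_y\le\Psi_{i(y)}(\kappa)$.*
3. *For every subgradient $v\in\partial\Psi_i(\kappa)$, some admissible plan attains equality at a state $y$ with $i(y)=i$ and $v_y=v$. This plan has $O(|N|)$ states per node.*

*Proof.* **Part 1.** Given $Z\subseteq N$ and constants $(f_j)_{j\in Z}$, let $G^Z(\kappa)$ solve
$$G_j^Z=f_j\quad(j\in Z),\qquad G_j^Z=B_jG^Z\quad(j\notin Z).$$
This is the value of a discounted MDP that stops on $Z$. Each coordinate is a maximum of finitely many affine functions of $\kappa$, one for each choice of vertex moves.

By assumption, all coordinates of $G^\varnothing$ are nondecreasing on some $[\kappa_1,\infty)$. The operator in (9) preserves the class of convex functions that equal $G^\varnothing$ there. On this class it is a $\gamma$-contraction in the supremum norm of every half-line $[\kappa_0,\infty)$. Iteration gives a convex, nondecreasing solution $\Psi$.

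For any piecewise linear solution, $B_i\Psi$ is bounded below near $+\infty$, so it is eventually nondecreasing. That solution therefore equals $G^\varnothing$ for large $\kappa$, and contraction gives uniqueness.

To show that $\Psi$ is piecewise linear, we sweep $\kappa$ downward, as in the largest-index-first method for Gittins indices [17]. We maintain $Z$, $f$ and $t$ such that
$$\Psi(t)=G^Z(t),\qquad\Psi_j=f_j\ \text{ on }(-\infty,t]\quad(j\in Z).$$
Start with $Z=\varnothing$ and $t=\kappa_1$. Let $t'\le t$ be least such that every $G_j^Z$ is nondecreasing on $[t',t]$. On this interval, $\Psi$ and $G^Z$ agree on $Z$. Off $Z$, both solve (9) with the infimum restricted to $[\kappa,t]$. By contraction they coincide. If $t'=-\infty$, stop.

Otherwise, let $d_j$, $g_j$ and $b_j$ be the left derivatives at $t'$ of $\Psi_j$, $G_j^Z$ and $B_j\Psi$. Choose $i$ minimizing $g_i$, and write $g_i=-\eta<0$. For $j\notin Z$,
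$$g_j=\min\,[c+\gamma\langle q,g\rangle],\qquad b_j=\min\,[c+\gamma\langle q,d\rangle],\qquad d_j=\max\{0,b_j\}.$$
Both minima range over the moves attaining $B_j\Psi(t')$. On $Z$ we have $d_j=g_j=0$. Hence $D=\max_j(d_j-g_j)$ satisfies $D\le\max\{\eta,\gamma D\}$, so $D\le\eta$. It follows that $b_i\le-\eta+\gamma\eta<0$.

By convexity, $\Psi_i$ is constant to the left of $t'$. Add $i$ to $Z$, set $f_i=\Psi_i(t')$, and continue from $t'$. The sweep stops after at most $|N|$ additions.

Let $\tau_i$ be the point at which $i$ was added, or $-\infty$ if it never was. We have shown
$$\Psi_i(\kappa)=B_i\Psi(\max\{\kappa,\tau_i\}).\tag{10}$$

**Part 2.** Let $\Lambda$ consist of the given $\kappa$ and all finite $\tau_i$. Let $\delta$ be the maximum of $z_y+\mu v_y-\Psi_{i(y)}(\mu)$ over states $y$ and $\mu\in\Lambda$. Put $\mu'=\max\{\mu,\tau_{i(y)}\}$. Admissibility and (10) give
$$z_y+\mu v_y\le z_y+\mu'v_y\le B_{i(y)}\Psi(\mu')+\gamma\delta=\Psi_{i(y)}(\mu)+\gamma\delta.$$
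Thus $\delta\le\gamma\delta$, so $\delta\le0$.

**Part 3.** The states of the plan are triples $(j,\mu,v)$ with $\mu\in\Lambda$ and $v\in\partial\Psi_j(\mu)$. Put $\mu'=\max\{\mu,\tau_j\}$. A finite $\tau_j$ minimizes $B_j\Psi$, so (10) gives $v\in\partial(B_j\Psi)(\mu')$ and $\mu v=\mu'v$.

Hence $v$ is a convex combination of the left and right derivatives of $B_j\Psi$ at $\mu'$. Each of these equals $c+\gamma\langle q,d\rangle$ for a maximizing move, where $d$ is the corresponding one-sided derivative of $\Psi$. Choose a side at random with the weights of this combination. Play its move, draw $k\sim q$, and go to $(k,\mu',d_k)$. The averaged move lies in $\mathcal M_j$.

By construction $v=\mathbb E[c+\gamma v']$. Put $z=\Psi_j(\mu)-\mu v$. Then (10) and $\mu v=\mu'v$ give $z=\mathbb E[r+\gamma z']$. So $z$ and $v$ are the discounted sums of this plan. It is admissible because $\Psi$ is nondecreasing. Apart from the initial triple, at most $2|\Lambda|$ triples per node are reached. ∎

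#### A.3.2 Proof of Theorem 5.2

We apply Lemma A.6 twice. In both applications, $q$ ranges over distributions on $N$ whose state marginal $p$ lies in $\mathcal P_i$.

- For $\Psi^-$, take $N=J$, with $r=-\langle p,R_A(i,\cdot)\rangle$ and $c=\langle p,C(i,\cdot)\rangle$. The largest discounted sum of $c$ from $i$ is $u_i\ge0$.
- For $\Psi^+$, take $N=I$, with $r=\langle p,R_A(i,\cdot)\rangle$ and $c=\langle p,C(i,\cdot)\rangle+\sigma$. Here the slack $\sigma$ is chosen in $[0,\Sigma]$, where $\Sigma=2\|C\|_\infty/(1-\gamma)$. Taking $\sigma=\Sigma$ makes $c\ge0$.

The function $\underline Q=-\Psi^-$ is the unique piecewise linear solution of (4). In the second application, $\sigma=\Sigma$ is optimal for $\kappa\ge0$, so $B_i\Psi^+$ is nondecreasing there. For $\kappa\le0$, the choice $\sigma=0$ is optimal. Hence $\overline Q(\lambda)=\Psi^+(-\lambda)$ solves (3). It is unique by contraction on bounded intervals.

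**Upper bound.** Take any $\mathcal P$-environment, with optimal policies $\pi_A$ and $\pi_B$. Let $V_C$ and $Q_C$ be the optimal values for $C$, which has the same optimal policies as $R_B$. Equation (2) gives $V_C\ge0$. Also $Q_C(x,a)\le u_{\phi(x),a}$, so $\pi_B$ only selects pairs in $J$.

The Markov chain of $\pi_B$ is thus an admissible plan for $\Psi^-$, with $v_x=V_C(x)$ and $z_x=-V_A^{\pi_B}(x)$. The chain of $\pi_A$ becomes an admissible plan for $\Psi^+$ if we set
$$\sigma_x=V_C(x)-Q_C(x,\pi_A(x))\in[0,\Sigma].$$
It has $v_x=V_C(x)$ and $z_x=V_A^*(x)$.

Choose $x$ with the largest regret, and suppose that regret is positive. Then $a=\pi_A(x)$ differs from $b=\pi_B(x)$, since otherwise the largest regret would be at most $\gamma$ times itself. Add the inequalities of Lemma A.6(2), at $-\lambda$ for $\Psi^+$ and at $\lambda$ for $\Psi^-$. The terms in $V_C(x)$ cancel, leaving
$$V_A^*(x)-V_A^{\pi_B}(x)\le\overline Q_{\phi(x),a}(\lambda)-\underline Q_{\phi(x),b}(\lambda)\qquad\text{for all }\lambda\ge0.$$

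**Lower bound.** If the right side of (5) is zero, any environment attains it. Otherwise choose maximizing $s,a,b$. The function
$$\lambda\mapsto\Psi^+_{s,a}(-\lambda)+\Psi^-_{s,b}(\lambda)$$
is convex, piecewise linear and bounded below on $[0,\infty)$, so it has a minimizer $\lambda$ there. The optimality condition gives subgradients $v^+\in\partial\Psi^+_{s,a}(-\lambda)$ and $v^-\in\partial\Psi^-_{s,b}(\lambda)$ with
$$v^-\ge v^+,\qquad\lambda(v^--v^+)=0.$$
Let $Y^+$ and $Y^-$ be the plans from Lemma A.6(3), with initial values $(z^+,v^+)$ and $(z^-,v^-)$.

Build an environment from a root over $s$, the states of both plans, and a further copy $S_\bot$ of $S$. To *block* a pair $i$ means to send it into $S_\bot$, using a law $p\in\mathcal P_i$ that minimizes $\langle p,C(i,\cdot)\rangle$. The dynamics are as follows.

- On $S_\bot$, block every action.
- At a plan state, the action named by its node follows the plan. Block the other actions.
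- At the root, $a$ takes the first step of $Y^+$ and $b$ takes the first step of $Y^-$. Block the other actions.

This is a $\mathcal P$-environment with $O(|S||A|^2)$ copies of each state.

By (2), $V_C=0$ on $S_\bot$, so every blocked action has value at most zero. On $Y^-$, the nonnegative numbers $v_y$ solve the Bellman equation for $C$, and following the plan is optimal. On $Y^+$, the numbers $v_y$ dominate their Bellman update, because $v_y\ge0$ and $\sigma\ge0$. Hence $V_C\le v$ there.

At the root, $b$ has value $v^-\ge0$ and $a$ has value at most $v^+\le v^-$. So playing $b$ and following $Y^-$ is optimal for $R_B$. Under $R_A$ this earns $-z^-$, while playing $a$ and following $Y^+$ earns $z^+$. The regret is at least
$$z^++z^-=\Psi^+_{s,a}(-\lambda)+\Psi^-_{s,b}(\lambda)-\lambda(v^--v^+),$$
which equals (5). ∎

#### A.3.3 Proof of Theorem 5.3

We use the fact that linear optimization over a rational polyhedron takes polynomial time when its constraints have polynomial bit length and can be separated in polynomial time [18].

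The vector $G^Z(\kappa)$ is the least $x$ satisfying
$$x_j=f_j\quad(j\in Z),\qquad x_j\ge r+\kappa c+\gamma\langle q,x\rangle\quad\big(j\notin Z,\ (r,c,q)\in\mathcal M_j\big).$$
These constraints are linear in $(\kappa,x)$, and are separated by optimizing over $\mathcal M_j$. We can therefore evaluate $G_j^Z$ and find its least minimizer on $(-\infty,t]$, taken to be $-\infty$ if it is nondecreasing. The largest of these points is $t'$. The one-sided derivatives of $G^Z$ are values of discounted MDPs on the maximizing faces. They are found by linear programming too, as is $u$.

It remains to bound the numbers produced by the sweep. A finite $t'$ is either $t$ or a breakpoint of $G^Z$. The affine pieces of $G^Z$ have slopes of polynomial bit length that do not depend on $f$. Their intercepts are affine in $f$, with coefficients of polynomial bit length. So $t'$ and the new $f_i$ are affine in $(t,f)$, with coefficients whose length is polynomial in the original input. Writing all numbers over a common denominator, each round adds only polynomially many bits. There are at most $|N|+1$ rounds.

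The two sweeps divide $[0,\infty)$ into $O(|I|)$ intervals. On each, the minimization in (5) is a linear program. The plans, and hence the environment, are built from polynomially many values and one-sided derivatives.

The vector $\ell$ solves a linear system formed from vertices of the $\mathcal P_i$, so it has polynomial bit length. Rounded value iteration followed by continued fractions recovers it exactly, in time polynomial in the input length and $1/(1-\gamma)$.

For the converse, fix $s$ and a threshold $\beta$. Add a root and an absorbing state with zero reward. At the root, one action leads to $s$ with zero reward. The others lead to the absorbing state, with $R_B=\gamma\beta$ and $R_A=-1$. Set $R_A=0$ elsewhere. The smallest optimal value for $R_B$ at a copy of $s$, over all $\mathcal P$-environments, is $\ell(s)$. The transfer regret is therefore $1$ if $\ell(s)\le\beta$, and $0$ otherwise. ∎
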